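# Biased Cross-Validation of the Gaussian Kernel Estimator for Arbitrary Square Integrable Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Biased cross-validation chooses a bandwidth by estimating an asymptotic formula that is infinite unless the density has a square integrable second derivative. We ask what the method does when no smoothness is assumed. We treat the univariate Gaussian kernel estimator, take the smallest local minimizer of the criterion, and assume only that the density is square integrable. The expected integrated squared error is then at most $(8+o(1))\log n$ times the smallest mean integrated squared error, uniformly in the density. The logarithm cannot be removed: the worst-case ratio is at least $5\log n$ for large $n$, and one bounded continuous density attains this along a subsequence.

We also determine what the disagreement between biased and unbiased cross-validation measures. The ratio of the two bandwidths converges in probability to a finite constant if and only if the density has a smoothness index $s\in(0,2]$ in the sense of regular variation. The limit is an explicit, strictly decreasing function of $s$, equal to one only at $s=2$. Finally, a simple stopping rule removes the logarithm. For densities of index above $1/2$, it alters the bandwidth with probability tending to zero.

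**Key Words:** Cross-validation; Kernel density estimation; Oracle inequality; Regular variation; Smoothing parameters

## 1. Introduction

### 1.1. Motivation and Scope

Scott and Terrell (1986) proposed biased cross-validation (BCV) as a less noisy competitor to the unbiased cross-validation (UCV) of Rudemo (1982) and Bowman (1984). The guarantees for the two methods are very different. UCV is asymptotically optimal for every bounded density (Stone 1984). BCV estimates a formula involving $\int (f'')^2$, and its theory was developed for densities with four derivatives.

In their closing discussion, Scott and Terrell make two remarks about this gap. They note that the stability of BCV is paid for with assumptions on the density. They also suggest that a disagreement between the two bandwidths may reveal something about the density. We turn these remarks into questions. How much can BCV lose when the assumptions are dropped altogether? And exactly what does the ratio of the two bandwidths measure?

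We answer both for the univariate Gaussian kernel estimator and the smallest local minimizer of the BCV function. The only assumption on the density is square integrability, without which the loss is infinite.

First, the worst-case loss is a factor of exact order $\log n$, with asymptotic constant between 5 and 8. Thus BCV adapts, up to a logarithm, to densities for which its defining formula has no meaning. On the other hand, it misses the rate $n^{-4/5}$ by the same logarithm over the class $\int (f'')^2\le L$ on the real line.

Second, the ratio of the two bandwidths has a finite limit exactly when the density has a positive smoothness index, and the limit determines the index. This yields a necessary and sufficient condition for the BCV bandwidth to be asymptotically equivalent to the optimal one. We know of no earlier risk bound for BCV without smoothness, and no earlier necessary condition of this kind.

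Section 2 collects exact formulas. Section 3 answers the first question and Section 4 the second. Related work is discussed in Section 5, and all proofs are in Section 6.

We write $R(\psi)=\|\psi\|^2=\int\psi^2$ and $D=h\,d/dh$. For a kernel $G$ we put $G_h(x)=h^{-1}G(x/h)$. The letters $C$ and $c$ denote positive constants that may change from line to line.

### 1.2. Example

The standard exponential density has a jump, so $R(f'')=\infty$. As $h\to0$, the integrated squared bias of the Gaussian kernel estimate is asymptotic to $(\sqrt2-1)h/\sqrt\pi$. The quantity that BCV estimates in its place is asymptotic to $h/(16\sqrt\pi)$. This has the right order because BCV estimates the curvature with the same bandwidth that it is testing.

Adding the variance term $1/(2\sqrt\pi nh)$ to each and minimizing gives the bandwidths $1.099\,n^{-1/2}$ and $2.828\,n^{-1/2}$. Their ratio is $2.574$. Theorem 4.2 shows that the ratio of the BCV and UCV bandwidths converges to this number. It also shows that any square integrable density producing this limit has the same smoothness index as the exponential.

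## 2. Exact Mean Integrated Squared Error Theory

Throughout, $X_1,\dots,X_n$ is a random sample from a density $f$ on the real line with $R(f)<\infty$, and $K$ is the standard normal density. Let

$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad f_h=K_h*f,\qquad ISE(h)=\|\hat f_h-f\|^2 .$$

With $V(h)=R(K)/(nh)$ and $b(h)=\|f_h-f\|^2$, the mean of $ISE(h)$ is

$$MISE(h)=V(h)+b(h)-R(f_h)/n. \tag{2.1}$$

Let $h_{MISE}$ be a minimizer and $M_n(f)$ the minimum.

Let $\varphi$ be the characteristic function of $f$. Put $\mu(d\omega)=\pi^{-1}|\varphi(\omega)|^2d\omega$ on $(0,\infty)$, a measure of total mass $R(f)$. Writing $t=h^2\omega^2$, Plancherel's theorem gives

$$b(h)=\int(1-e^{-t/2})^2d\mu,\qquad B(h)\equiv\tfrac14h^4R(f_h'')=\int\tfrac14t^2e^{-t}d\mu . \tag{2.2}$$

The function $B$ is the substitute for $b$ that BCV estimates. Differentiating,

$$DB(h)=\int\tfrac12t^2(2-t)e^{-t}d\mu,\qquad \beta(h)\equiv Db(h)=\int\psi(t)\,d\mu, \tag{2.3}$$

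where

$$\psi(t)=2t(e^{-t/2}-e^{-t})=2t^2\int_{1/2}^1e^{-\theta t}d\theta .$$

The last expression shows that the *slope* of $b$ is a local weighted integral of the *level* of $B$:

$$\beta(h)=8\int_{1/2}^1B(h\sqrt\theta)\,\theta^{-2}d\theta . \tag{2.4}$$

Comparing integrands gives

$$0<B\le b,\qquad DB\le4B\le\beta,\qquad |DB|\le2\beta . \tag{2.5}$$

The integrands also show that $b$ is strictly increasing and that $b(h)/h^4$ and $\beta(h)/h^4$ are decreasing. By dominated convergence, $b$ and $\beta$ tend to zero with $h$.

## 3. Cross-Validation Algorithms and Their Risk

### 3.1. The Two Algorithms

The unbiased criterion is

$$UCV(h)=R(\hat f_h)-\frac{2}{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).$$

The observations are almost surely distinct, and we assume this from now on. Then $UCV$ tends to $+\infty$ at zero and to $0$ from below at infinity. Let $\tilde h_{UCV}$ be a measurable choice of global minimizer.

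Since $R(K'')=\tfrac34R(K)$, the biased criterion of Scott and Terrell (1986, equation 5.2) is

$$BCV(h)=V(h)+\frac{h^4}{4}\Big[R(\hat f_h'')-\frac{R(K'')}{nh^5}\Big]=\frac{13}{16}V(h)+Q(h), \tag{3.1}$$

where $Q(h)=\tfrac14h^4R(\hat f_h'')$. Its mean is $V(h)+(1-n^{-1})B(h)$.

The criterion is positive and tends to zero at infinity, so a local minimum must be chosen. We set

$$\tilde h_{BCV}=\inf\{h>0: BCV'(h)>0\}.$$

Since $BCV$ is analytic and decreases near zero, this is its smallest local minimizer. If there is none, we put $\tilde h_{BCV}=\infty$ and $\hat f_\infty=0$. Our risk bounds include the loss on this event.

While the criterion is decreasing, the estimate cannot move far.

**Lemma 3.1.** *For every sample and every finite $g$ with $0<g\le\tilde h_{BCV}$,*

$$\|\hat f_{\tilde h_{BCV}}-\hat f_g\|\le\{8\,BCV(g)\log n\}^{1/2}+V(g)^{1/2}.$$

### 3.2. An Upper Bound for Every Density

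To rule out stopping too early, we need to control the noise over all bandwidths at once. Put

$$N_G(h)=\Big\|\frac1n\sum_{i=1}^nG_h(\cdot-X_i)-G_h*f\Big\|^2 .$$

**Lemma 3.2.** *Let $G$ be $K$ or $K''/2$, and let $\epsilon>0$. There are $C$ and $n_0$, depending only on $\epsilon$, such that for $n\ge n_0$,*

$$E\sup_{h>0}\Big[N_G(h)-(1+\epsilon)\frac{R(G)}{nh}\Big]_+\le \frac{C\,R(f)\log n}{n}.$$

**Theorem 3.2.** *There are absolute constants $C$ and $n_0$ such that, for the Gaussian kernel estimator, every square integrable density $f$ and every $n\ge n_0$,*

$$E\,ISE(\tilde h_{BCV})\le\big(\sqrt{8\log n}+C\big)^2M_n(f). \tag{3.2}$$

*Moreover, for each fixed such $f$, $\tilde h_{BCV}\to0$ in probability and $E\,ISE(\tilde h_{BCV})\to0$.*

The bound (3.2) has no remainder term, no restriction on the range of bandwidths, and no constant depending on $f$.

### 3.3. Necessity of the Logarithm

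**Theorem 3.3.** *For the Gaussian kernel estimator the following hold.*

*(a) For every sufficiently large $n$ there is a bounded continuous density $f$ with*

$$E\,ISE(\tilde h_{BCV})\ge5(\log n)M_n(f).$$

*(b) There are a single bounded continuous density $f$ and a sequence of sample sizes along which the same inequality holds. Along this sequence, with probability tending to one, every local minimizer $h$ of $BCV$ has $ISE(h)\ge5(\log n)M_n(f)$.*

By part (b), no rule for choosing among the local minima can remove the logarithm. A bound on the curvature does not remove it either.

**Corollary 3.3.** *There are absolute constants $c$, $C$ and $n_0$ such that, for all $L>0$ and $n\ge n_0$,*

$$cL^{1/5}n^{-4/5}\log n\le\sup_{R(f'')\le L}E\,ISE(\tilde h_{BCV})\le CL^{1/5}n^{-4/5}\log n .$$

*The supremum is over densities on the real line, with no restriction on the support.*

A deterministic bandwidth attains $CL^{1/5}n^{-4/5}$ on this class.

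### 3.4. The Choice of Local Minimum

Another common implementation minimizes $BCV$ over an interval whose length has order $n^{-1/5}$. Theorem 3.2 fails for that version by a power of $n$.

**Proposition 3.4.** *Fix $a>0$, and let $\bar h$ minimize $BCV$ over $(0,an^{-1/5}]$. There is a sequence of uniformly bounded densities, one for each $n$, for which*

$$ISE(\bar h)\ge\frac1{12\pi}-o_p(1),\qquad\text{while}\qquad E\,ISE(\tilde h_{BCV})=O(n^{-16/25}\log^2n).$$

## 4. Agreement and Disagreement of CV Smoothing Parameters

### 4.1. "Vertical" Variability Without Smoothness

Scott and Terrell call the noise in a criterion "vertical" and the noise in its minimizer "horizontal". For every square integrable density, the vertical noise at small bandwidths is negligible relative to $V+\beta$.

**Lemma 4.1.** *Suppose $R(f)\le A_0$ and $n\ge2$. There is a random variable $\xi_n$, with $E\xi_n^2$ bounded by a constant depending only on $A_0$, such that each of*

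$$|BCV-V-B|,\quad|D\,BCV+V-DB|,\quad|D\,UCV+V-\beta|,\quad|D\,MISE+V-\beta|$$

*is at most $\xi_n(h^{1/8}+n^{-1})\{V(h)+\beta(h)\}$ for all $0<h\le1$.*

### 4.2. The Limiting "Horizontal" Ratio

We say that $f$ has **index** $s$ if

$$\lim_{h\to0}\frac{R(f_{\lambda h}'')}{R(f_h'')}=\lambda^{2s-4}\qquad\text{for every }\lambda>0. \tag{4.1}$$

By Karamata's Tauberian theorem (Bingham, Goldie and Teugels 1987, Theorem 1.7.1), this holds exactly when $\int_0^T\omega^4|\varphi(\omega)|^2d\omega$ varies regularly at infinity with exponent $4-2s$.

Every density with $R(f'')<\infty$ has index 2. For $0<s\le2$, the gamma density with shape $s+\frac12$ has index $s$. A density need not have an index.

For $0<s\le2$ define

$$r(s)=\Big\{\frac4s\int_{1/2}^1\theta^{s-2}d\theta\Big\}^{1/(2s+1)}. \tag{4.2}$$

The expression in braces decreases strictly from $\infty$ to $1$, and the exponent also decreases. Hence $r$ is a continuous, strictly decreasing map of $(0,2]$ onto $[1,\infty)$.

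**Theorem 4.2.** *For the Gaussian kernel estimator and a fixed square integrable density $f$, the following are equivalent.*

*(i) $\tilde h_{BCV}/\tilde h_{UCV}$ converges in probability to a finite constant.*

*(ii) $\tilde h_{BCV}/h_{MISE}$ converges in probability to a finite constant.*

*(iii) $f$ has an index $s\in(0,2]$.*

*In that case both limits equal $r(s)$, and*

$$\frac{MISE(\tilde h_{BCV})}{M_n(f)}\to e(s)\equiv\frac{2s/r(s)+r(s)^{2s}}{2s+1}\quad\text{in probability}. \tag{4.3}$$

**Corollary 4.2.** *For a square integrable density, $\tilde h_{BCV}/h_{MISE}\to1$ in probability if and only if $R(f_h'')$ varies slowly as $h\to0$. Whenever $f$ has an index $s\in(0,2]$, the statistic*

$$\hat s=r^{-1}\big(\max\{1,\tilde h_{BCV}/\tilde h_{UCV}\}\big)$$

*converges to $s$ in probability.*

Finite curvature is therefore not necessary for BCV to find the optimal bandwidth. The $\chi^2_5$ density has $R(f'')=\infty$ and index 2. Table I gives further cases.

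**Table I.** Limiting bandwidth ratio and risk ratio.

| Densities | $s$ | $r(s)$ | $e(s)$ |
|---|---|---|---|
| normal, Cauchy, lognormal, $\chi_5^2$ | 2 | 1 | 1 |
| Laplace, $\chi_4^2$ | 3/2 | 1.118 | 1.020 |
| $\chi_3^2$ | 1 | 1.405 | 1.132 |
| exponential, uniform | 1/2 | 2.574 | 1.481 |

### 4.3. Biased Cross-Validation Revisited

The logarithm is lost when the criterion keeps decreasing long after it has become much larger than its variance term. This can be observed from the data. Define the stopped bandwidth

$$\tilde h_S=\min\big[\tilde h_{BCV},\ \inf\{h:BCV(h)\ge2V(h)\}\big].$$

The ratio $BCV/V$ tends to 1 at zero and to $(13+3n)/16$ at infinity. Hence $0<\tilde h_S<\infty$ for $n\ge7$.

**Theorem 4.3.** *There are absolute constants $C$ and $n_0$ such that, for the Gaussian kernel estimator, every square integrable density $f$ and every $n\ge n_0$,*

$$E\,ISE(\tilde h_S)\le C\,M_n(f).$$

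*If $f$ is fixed and has index $s>1/2$, then $\Pr(\tilde h_S=\tilde h_{BCV})\to1$.*

In particular, any limit law for $\tilde h_{BCV}$ at a density with $R(f'')<\infty$ also holds for $\tilde h_S$.

## 5. Discussion and Other Work

### 5.1. Related Work

Park and Marron (1990) compare BCV with other selectors for smooth densities. Jones, Marron and Sheather (1996) prefer the smallest local minimizer on empirical grounds; see also Sheather (2004). Theorem 3.2 and Proposition 3.4 give a theoretical reason for that preference. Loader (1999) showed that selectors based on estimated curvature can miss fine structure, and Proposition 3.4 is an example of this kind.

The Fourier treatment of $MISE$ goes back to Watson and Leadbetter (1963). Van Es (1992) studied UCV for densities with jumps and kinks, and van Es and Hoogstrate (1997) studied the adaptation of plug-in selectors to nonsmoothness. The computation of $r(s)$ from a given index is in the spirit of that work.

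The main content of Theorem 4.2 is the converse, in which no structure is assumed. It resembles the ratio Mercerian theorem of Drasin and Shea (1976). Here, however, information is available only at the selected bandwidths, which could in principle skip long ranges of scales. One step of our proof is a version of the Choquet and Deny (1960) theorem on bounded solutions of a convolution equation.

For the Gaussian kernel, $Q(h)=\frac14\|D\hat f_h\|^2$. Up to a constant, this is the square of the quasi-optimality function used in inverse problems. Raus and Hämarik (2017) proved, for Tikhonov regularization, that *some* local minimizer of that function is near-optimal. Their factor, in norm, is at most of the order of the logarithm of the search range. Lemma 3.1 uses the same monotonicity idea. Replacing the triangle inequality by the identity (6.6) gives the square root of a logarithm in norm, which Theorem 3.3 shows to be the right order here.

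Oracle inequalities with bounded constants are known for other selectors and bounded densities (Goldenshluger and Lepski 2011; Lacour, Massart and Rivoirard 2017). The stopping rule of Section 4.3 borrows the principle of Lepski (1990). Its interest is that it agrees with BCV at smooth densities.

### 5.2. Explanation for the Logarithm

By (2.2), the squared bias $b(h)$ collects the spectral mass at all frequencies above about $1/h$. Its substitute $B(h)$ sees only frequencies of order $1/h$.

Suppose that every octave in a long range carries nearly the same mass. Then $B$ is flat over the corresponding bandwidths and BCV has no reason to stop, while $b$ grows by a fixed amount per octave. Lemma 3.1 shows that only $O(\log n)$ octaves can matter, and the proof of Theorem 3.3 uses nearly all of them.

### 5.3. Discussion

We have not determined the sharp constant between 5 and 8, nor characterized the densities for which the bandwidth ratio tends to infinity. The constants $C$ and $n_0$ produced by the proofs are large, so the results do not address small-sample reliability. The identities (2.4) and (6.6) and the analytic continuation in Section 6.7 use the Gaussian kernel, and we make no claim for other kernels.

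## 6. Proofs of Results

### 6.1. Two Maximal Inequalities

Let $H$ be an even Schwartz function with Fourier transform $\chi_H$. Hoeffding's decomposition reads

$$T_H(h)\equiv\frac1{n(n-1)}\sum_{i\ne j}H_h(X_i-X_j)=\int\chi_H(h\omega)\,d\mu+2L_H(h)+U_H(h). \tag{6.1}$$

Here $L_H(h)$ is the centered sample mean of $(H_h*f)(X_i)$, and $U_H(h)$ is a degenerate U-statistic. Applying $D$ to any term replaces $H$ by $\dot H(x)=-H(x)-xH'(x)$, whose transform is $u\chi_H'(u)$.

A *block* is an interval $I=[a,5a/4]$, where $a$ is an integer power of $5/4$. For continuously differentiable $Y$,

$$\sup_IY^2\le C\int_I\{Y^2+(DY)^2\}\,\frac{dh}{h}. \tag{6.2}$$

The density of $X_1-X_2$ is bounded by $R(f)$. Therefore

$$EU_H(h)^2\le\frac{2\,EH_h(X_1-X_2)^2}{n(n-1)}\le\frac{4R(H)R(f)}{n^2h}.$$

Using this for $H$ and $\dot H$ in (6.2) gives

$$E\sup_IU_H^2\le\frac{C\,R(f)}{n^2a}. \tag{6.3}$$

Now suppose in addition that

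$$|\chi_H(u)|+|u\chi_H'(u)|\le Cu^2e^{-0.45u^2}. \tag{6.4}$$

Put $a'=5a/4$ and $t'=(a'\omega)^2$. For $h\in I$ we have $0.64t'\le h^2\omega^2\le t'$. Also $\psi(t')\ge0.1\,t'^2e^{-0.55t'}$. Hence

$$\chi_H(h\omega)^2\le Ct'^2e^{-0.576t'}\le C\psi(t')e^{-t'/50}.$$

Plancherel's theorem gives $\|H_h*f\|^2\le C\beta(a')$. Fourier inversion and the Cauchy–Schwarz inequality give $\|H_h*f\|_\infty^2\le C\beta(a')/a$. Thus

$$nEL_H(h)^2\le\int(H_h*f)^2f\le\|H_h*f\|_\infty\|H_h*f\|\,\|f\|\le C\|f\|\,a^{-1/2}\beta(a').$$

The same bound holds for $\dot H$. Since $\beta(h)/h^4$ decreases, $\beta(a')\le C\inf_I\beta$. By (6.2),

$$E\sup_IL_H^2\le\frac{C\|f\|}{n\sqrt a}\,\inf_I\beta . \tag{6.5}$$

The constants in (6.3) and (6.5) depend only on $H$.

### 6.2. Proofs of Lemmas 3.1 and 3.2

**Lemma 3.1.** Define $\hat\mu$ as $\mu$ was defined, using the empirical characteristic function. For $g\le h<\infty$,

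$$e^{-g^2\omega^2/2}-e^{-h^2\omega^2/2}=\frac{\omega^2}2\int_{g^2}^{h^2}e^{-p\omega^2/2}dp .$$

Squaring and integrating against $\hat\mu$ gives

$$\|\hat f_h-\hat f_g\|^2=\int_{g^2}^{h^2}\!\!\int_{g^2}^{h^2}Q\Big(\sqrt{\tfrac{p+q}2}\Big)\frac{4\,dp\,dq}{(p+q)^2}. \tag{6.6}$$

The weight has total mass $8\log\{(g^2+h^2)/(2gh)\}\le8\log(h/g)$.

Take $h=\min(\tilde h_{BCV},ng)$. On $[g,h]$ we have $Q\le BCV\le BCV(g)$, so (6.6) is at most $8\,BCV(g)\log n$. If $\tilde h_{BCV}>ng$, comparing Fourier multipliers gives

$$\|\hat f_{\tilde h_{BCV}}-\hat f_{ng}\|^2\le\|\hat f_{ng}\|^2\le R(K)/(ng)=V(g).$$

This includes the case $\tilde h_{BCV}=\infty$. The triangle inequality completes the proof. ∎

**Lemma 3.2.** Both sides scale in the same way when the data are rescaled, so we may assume $R(f)=1$. With $H=G*G$,

$$N_G(h)=\frac1{n^2}\sum_i\|G_h(\cdot-X_i)-G_h*f\|^2+\frac{n-1}nU_H(h).$$

Since $\|G_h*f\|\le\int|G|$, the first term is at most $(1+\epsilon/2)R(G)/(nh)+C/n$. We treat three ranges of $h$.

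*Large bandwidths.* On a block with $a\ge1$, (6.3) gives $E\sup_I|U_H|\le C/(n\sqrt a)$. These bounds sum to at most $C/n$.

*Intermediate bandwidths.* The range $[n^{-13},1]$ is covered by $O(\log n)$ blocks. On each, use $(|U|-v)_+\le U^2/v$ with $v=2\epsilon R(G)/(5na)$. By (6.3), each block contributes at most $C/n$.

*Small bandwidths.* Let $h<n^{-13}$, and let $\Delta$ be the second smallest of the distances $|X_i-X_j|$, $i<j$. Suppose first that $h\le\Delta/n$. Since $|H(x)|\le C/(1+x^2)$, we have $\sum_{i\ne j}|H((X_i-X_j)/h)|\le C$. Hence

$$N_G(h)^{1/2}\le\Big\{\frac{R(G)+C/n}{nh}\Big\}^{1/2}+\int|G| .$$

As $nh<n^{-12}$, this gives $N_G(h)\le(1+\epsilon)R(G)/(nh)$ for $n\ge n_0$.

If instead $h>\Delta/n$, then $\Delta<n^{-12}$ and $N_G(h)\le4R(G)/h\le Cn/\Delta$. Now $\Pr(|X_1-X_2|\le v)\le2v$, and an interval of length $2v$ has probability at most $(2v)^{1/2}$. Two close pairs are either disjoint or share a point, so for $v\le1$,

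$$\Pr(\Delta\le v)\le n^4(2v)^2+n^3(2v)^{3/2}\le Cn^4v^{3/2}.$$

It follows that $E[n\Delta^{-1};\,\Delta<n^{-12}]\le Cn^5n^{-6}=C/n$. Adding the three ranges proves the lemma. ∎

### 6.3. Proof of Theorem 3.2

Fix $g>0$ and put $m=V(g)+b(g)$. We first show that

$$m\ge\tfrac14R(f)n^{-4/5}. \tag{6.7}$$

Let $h_2=4R(K)/R(f)$. Then $\|f_{h_2}\|\le\|K_{h_2}\|=\|f\|/2$, so $b(h_2)\ge R(f)/4$. If $g\ge n^{-1/5}h_2$, the monotonicity of $b$ and of $b(h)/h^4$ gives $b(g)\ge n^{-4/5}b(h_2)$. Otherwise $V(g)\ge\frac14R(f)n^{-4/5}$. This proves (6.7).

Let $Z$ be the sum of the two suprema in Lemma 3.2 with $\epsilon=1/24$. By (6.7), $EZ\le Cm$. Since $R(K''/2)=\frac3{16}R(K)$, we have for all $h$

$$N_K(h)\le\tfrac{25}{24}V(h)+Z,\qquad N_{K''/2}(h)\le\tfrac{25}{128}V(h)+Z .$$

We claim that

$$h\le g\ \text{ and }\ Q(h)\ge\tfrac{26}{128}V(h)\quad\Longrightarrow\quad ISE(h)\le C\{b(g)+Z\}. \tag{6.8}$$

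Indeed, by the triangle inequality and (2.5),

$$\{\tfrac{26}{128}V(h)\}^{1/2}\le B(h)^{1/2}+N_{K''/2}(h)^{1/2}\le b(g)^{1/2}+\{\tfrac{25}{128}V(h)\}^{1/2}+Z^{1/2}.$$

Hence $V(h)\le C\{b(g)+Z\}$. Since $ISE(h)\le2b(g)+2N_K(h)$, the claim follows.

If $\tilde h_{BCV}$ is finite, it is a critical point of (3.1), so $DQ=\frac{13}{16}V$ there. The inequality $DQ\le4Q$ holds for the same reason as $DB\le4B$. Therefore

$$Q(\tilde h_{BCV})\ge\tfrac{26}{128}V(\tilde h_{BCV}). \tag{6.9}$$

Use (6.8) when $\tilde h_{BCV}<g$ and Lemma 3.1 otherwise. In either case,

$$ISE(\tilde h_{BCV})^{1/2}\le\{8\,BCV(g)\log n\}^{1/2}+ISE(g)^{1/2}+C(m+Z)^{1/2}.$$

Both $E\,BCV(g)$ and $E\,ISE(g)$ are at most $m$. Minkowski's inequality gives

$$E\,ISE(\tilde h_{BCV})\le(\sqrt{8\log n}+C)^2m .$$

By (2.1) and (6.7), $MISE(g)\ge(1-4n^{-1/5})m$. Taking $g=h_{MISE}$ and enlarging $C$ proves (3.2).

Now fix $f$ and $g$. Choose $g'<g$ with $B(g')<B(g)$. By the law of large numbers for U-statistics, $BCV(g')<BCV(g)$ with probability tending to one, and then $\tilde h_{BCV}<g$. Thus $\tilde h_{BCV}\to0$ in probability.

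On the event $\tilde h_{BCV}\ge g$, the loss is at most $2R(K)/g+2R(f)$. Together with (6.8) and $EZ\to0$, this gives $\limsup E\,ISE(\tilde h_{BCV})\le Cb(g)$. Let $g\to0$. ∎

### 6.4. Proof of Lemma 4.1

In the notation of (6.1),

$$BCV=V+(1-n^{-1})T_{K''*K''/4},\qquad UCV=V+T_{K*K-2K}-n^{-1}T_{K*K}.$$

The U-statistics occurring in $BCV$, $D\,BCV$ and $D\,UCV$ therefore have kernels with transforms

$$\tfrac14u^4e^{-u^2},\qquad\tfrac12u^4(2-u^2)e^{-u^2},\qquad\psi(u^2),\qquad-2u^2e^{-u^2}.$$

All four satisfy (6.4).

The first three statistics have means $B$, $DB$ and $\beta$. By (2.5), the factor $1-n^{-1}$ changes a mean by at most $2\beta/n$. The fourth statistic carries the factor $n^{-1}$, so its mean contributes at most $R(f)/n\le ChV(h)$. This is also the only error in $D\,MISE$.

For the random terms, (6.3), (6.5) and $(V+\beta)^2\ge\max(V^2,V\beta)$ give, on each block in $(0,1]$,

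$$E\sup_I\Big\{\frac{|L_H|+|U_H|}{h^{1/8}(V+\beta)}\Big\}^2\le Ca^{-1/4}(a^{1/2}+a)\le Ca^{1/4}.$$

The sum over these blocks is finite, which proves the lemma. ∎

### 6.5. Proofs of Theorem 3.3, Corollary 3.3 and Proposition 3.4

#### 6.5.1. A Target Spectrum

Put

$$\ell=\log n,\qquad\eta=\ell^{-2},\qquad A=\ell^{-4},\qquad h_1=\ell^{-20}.$$

Define $\sigma$ by $V(\sigma)=1.1A$, so that $\sigma$ is a constant multiple of $\ell^4/n$. Let

$$\mu_n^*(d\omega)=8A(\sigma\omega)^\eta e^{-\sigma^2\omega^2}\,\frac{d\omega}\omega .$$

Its total mass is $4A\Gamma(\eta/2)=O(\ell^{-2})$. Write $b_*$, $B_*$ and $\beta_*$ for the integrals in (2.2) and (2.3) taken against $\mu_n^*$. With $z=h/\sigma$,

$$B_*(h)=\frac{A\,\Gamma(2+\eta/2)\,z^4}{(1+z^2)^{2+\eta/2}},\qquad DB_*=B_*\,\frac{4-\eta z^2}{1+z^2},\qquad V=\frac{1.1A}z .$$

The maximum of $4z^5/(1+z^2)^3$ is $4\cdot5^{5/2}/216<1.036$. Hence $4B_*/(1+z^2)\le0.95V$ for large $n$. For $1\le z\le1/\sigma$ we have $B_*\ge A/5$, because $\eta\log(1/\sigma)\to0$. For $z\le1$ we have $V\ge A$. These three facts give

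$$DB_*(h)-V(h)\le-c\{V(h)+\eta A\},\qquad0<h\le1. \tag{6.10}$$

We also need

$$\beta_*\le CA,\qquad b_*(h_1)\ge(8-o(1))A\ell,\qquad b_*(\sigma)=\{4\log(9/8)+o(1)\}A. \tag{6.11}$$

The first follows from $u^\eta e^{-u^2}\le1$ and $\int_0^\infty\psi(u^2)\,du/u<\infty$. For the second, integrate only over $\ell/h_1\le\omega\le1/(\ell\sigma)$, where the integrand is $(1-o(1))8A/\omega$ uniformly. The third follows from dominated convergence and Frullani's integral,

$$4\int_0^\infty(e^{-t}-2e^{-3t/2}+e^{-2t})\frac{dt}t=4\log\frac98 .$$

#### 6.5.2. Densities with Nearly This Spectrum

Let $f_0(x)=2\{1-\cos(x/2)\}/(\pi x^2)$, the density with characteristic function $(1-2|\omega|)_+$. Suppose that $S(x)=\sum_{j\ge1}c_j\cos jx$ is a uniform limit of a sequence of its partial sums, and that $|S|\le1$. Then $f=f_0(1+S)$ is a continuous density bounded by 1.

The translates of $(1-2|\omega|)_+$ by integers do not overlap. Hence the measure $\mu$ of $f$ gives mass $c_j^2/(12\pi)$ to the cell $J_j=[j-\frac12,j+\frac12]$.

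We use the theorem of Salem and Zygmund (1954); see Kahane (1985, Chapter 6). For any real $c_1,\dots,c_n$ with $n\ge2$, there are signs such that

$$\sup_x\Big|\sum_{j\le n}\pm c_j\cos jx\Big|\le C\Big(\log n\sum_{j\le n}c_j^2\Big)^{1/2},$$

where $C$ is absolute.

For part (a), take $c_j^2=12\pi\mu_n^*(J_j)$ for $1\le j\le n$, and $c_j=0$ otherwise. With suitable signs, $\sup|S|\le C\ell^{-1/2}\le1$ for large $n$.

For part (b), choose $n_1<n_2<\cdots$ with $\log n_k\ge n_{k-1}$. Take $c_j=0$ for $j\le n_1$, and

$$c_j^2=12\pi\mu_{n_k}^*(J_j),\qquad n_{k-1}<j\le n_k .$$

With suitable signs, the $k$th group of terms is bounded by $C(\log n_k)^{-1/2}$. These bounds sum to less than 1 if $n_1$ is large. In this case let $n$ run through the $n_k$.

In both cases, $\mu$ and $\mu_n^*$ have bounded total mass, and they give equal mass to $J_j$ for $\ell<j\le n$. Both give mass $O(1/n)$ to $(n+\frac12,\infty)$.

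Let $q$ be bounded and Lipschitz with $|q(u)|\le Cu^4$. Splitting into low, matched and high frequencies gives, for $h\le h_1$,

$$\Big|\int q(h\omega)\,(\mu-\mu_n^*)(d\omega)\Big|\le C(h^4\ell^4+h+n^{-1})\le C\ell^{-20}. \tag{6.12}$$

This applies to the integrands of $b$, $DB$ and $\beta$.

#### 6.5.3. Completion of the Proofs

**Theorem 3.3.** Apply Lemma 4.1 with $A_0=1$, together with (6.10)–(6.12). Uniformly for $h\le h_1$,

$$D\,BCV\le-c(V+\eta A)+C\ell^{-20}+O_p(\ell^{-5/2})(V+A).$$

Since $\eta=\ell^{-2}$ and $\eta A=\ell^{-6}$, the right side is negative on all of $(0,h_1]$ with probability tending to one. On that event, $\tilde h_{BCV}$ and all local minimizers are at least $h_1$.

The function $b$ increases, and $N_K$ decreases by Plancherel's theorem. Also $EN_K(h_1)\le V(h_1)=o(A)$. Hence

$$\inf_{h_1\le h\le\infty}ISE(h)^{1/2}\ge b(h_1)^{1/2}-N_K(h_1)^{1/2}\ge\{(8-o_p(1))A\ell\}^{1/2}.$$

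On the other hand, for large $n$,

$$M_n(f)\le V(\sigma)+b(\sigma)=\{1.1+4\log(9/8)+o(1)\}A<1.58A .$$

Since $8/1.58>5.06$, both parts follow. ∎

**Corollary 3.3.** We have $b(h)\le h^4R(f'')/4$, so $M_n(f)\le CL^{1/5}n^{-4/5}$ on the class. Theorem 3.2 gives the upper bound.

For the density of part (a), the ratio of the endpoints of each $J_j$ is at most 3. Therefore

$$R(f'')=\int\omega^4d\mu\le C+81\int\omega^4d\mu_n^*\le CA\sigma^{-4}\le CA^5n^4.$$

Its risk is at least $cA\ell$, and hence at least $cR(f'')^{1/5}n^{-4/5}\log n$. The selector is scale equivariant, so the ratio of the risk to $R(f'')^{1/5}$ is unchanged by rescaling $f$. Rescale so that $R(f'')=L$. ∎

**Proposition 3.4.** Take $f(x)=f_0(x)(1+\cos jx)$ with $j=\lceil n^{1/5}\log n\rceil$. Then $\mu$ is carried by $[0,\frac12]\cup J_j$, and (2.2) gives $B(an^{-1/5})=O(n^{-4/5})$. Hence

$$\tfrac{13}{16}V(\bar h)\le BCV(\bar h)\le BCV(an^{-1/5})=O_p(n^{-4/5}),$$

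so $j\bar h\to\infty$ in probability.

It follows that $b(\bar h)\ge\mu(J_j)-o_p(1)$, where $\mu(J_j)=1/(12\pi)$. With probability tending to one, $N_K(\bar h)\le N_K(1/j)=o_p(1)$. This proves the first statement. The second follows from Theorem 3.2 and $R(f'')\le Cj^4$. ∎

### 6.6. Proof of Theorem 4.2: Sufficiency

#### 6.6.1. Reduction to Deterministic Relations

Write $w=\tilde h_{BCV}$, and let $u$ denote either $\tilde h_{UCV}$ or $h_{MISE}$. This subsection assumes only that $R(f)<\infty$.

We know that $w\to0$ in probability. Also $h_{MISE}\to0$, since $b(h_{MISE})\le M_n(f)\to0$. For the unbiased criterion, with $t=h^2\omega^2$,

$$UCV(h)=\int\Big(e^{-t}-\frac{2n}{n-1}e^{-t/2}\Big)d\hat\mu+\frac{2K(0)}{(n-1)h}.$$

At each $\omega$, the densities of $\hat\mu$ and $\mu$ have mean absolute difference at most $Cn^{-1/2}$. Hence $UCV\to b-R(f)$ in probability, uniformly on $[\delta,\infty)$ for each $\delta>0$. Since $b$ is strictly increasing, $\tilde h_{UCV}\to0$ in probability.

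We may therefore choose numbers $\delta_n,\epsilon_n\to0$ and events $\Omega_n$, of probability tending to one, with two properties. On $\Omega_n$ we have $u,w\le\delta_n$, and the four errors in Lemma 4.1 are at most $\epsilon_n(V+\beta)$ throughout $(0,\delta_n]$.

Both $u$ and $w$ are critical points of their criteria, and $BCV$ decreases on $(0,w]$. So on $\Omega_n$,

$$|\beta-V|\le\epsilon_n(V+\beta)\ \text{ at }u,\qquad|DB-V|\le\epsilon_n(V+\beta)\ \text{ at }w, \tag{6.13}$$

$$DB-V\le\epsilon_n(V+\beta)\ \text{ on }(0,w]. \tag{6.14}$$

Now let $h\le u$. The criterion that $u$ minimizes is no larger at $u$ than at $h/2$. Integrating its derivative gives

$$(1-\epsilon_n)\int_{h/2}^u\beta(v)\frac{dv}v\le2(1+\epsilon_n)V(h).$$

Since $\beta(v)/v^4$ decreases, the integral is at least $\frac{15}{64}\beta(h)$. Thus $\beta\le9V$ on $(0,u]$ for large $n$. The same monotonicity extends this to

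$$\beta(h)\le9V(h)\max\{1,(h/u)^5\},\qquad h>0. \tag{6.15}$$

#### 6.6.2. The Limit Under an Index

Assume (iii). The functions $\theta\mapsto R(f''_{h\sqrt\theta})/R(f''_h)$ are convex and converge pointwise to $\theta^{s-2}$. They therefore converge locally uniformly, and their derivatives at $\theta=1$ converge. By (2.4) and (4.2), as $h\to0$,

$$DB/B\to2s,\qquad\beta/B\to2s\,r(s)^{2s+1}. \tag{6.16}$$

By (6.13), uniformly on $\Omega_n$,

$$2s\,wB(w)\sim R(K)/n\sim2s\,r(s)^{2s+1}uB(u).$$

Since $D\log\{hB(h)\}\to2s+1$ and $u,w\le\delta_n$, it follows that $w/u\to r(s)$. This proves (i) and (ii).

By (6.16) and l'Hôpital's rule, $b\sim r(s)^{2s+1}B$, so $\beta\sim2sb$. Take $u=h_{MISE}$. Then

$$V(u)\sim2s\,b(u),\qquad V(w)\sim V(u)/r(s),\qquad b(w)\sim r(s)^{2s}b(u).$$

The last term of (2.1) is $o(V)$ at both points. This proves (4.3). ∎

### 6.7. Proof of Theorem 4.2: Necessity

Suppose that $w/u\to r\in[0,\infty)$ in probability. For each large $n$, choose one outcome in $\Omega_n$ so that the resulting numbers satisfy $w_n/u_n\to r$. The rest of the argument is deterministic. We write $V_n$ for $V$ to show the sample size.

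#### 6.7.1. Preliminary Consequences

By (6.13), $V_n(u_n)\sim\beta(u_n)\to0$, so $nu_n\to\infty$.

By (6.13) and $DB\le\beta$, for large $n$,

$$\beta(w_n)\ge\tfrac12V_n(w_n)=10V_{20n}(w_n).$$

Then (6.15) at sample size $20n$ forces $w_n>u_{20n}$. If $r=0$, we would have $u_{20n}/u_n\to0$, contradicting $nu_n\to\infty$. So $r>0$, and $nw_n\to\infty$.

Relations (6.13)–(6.15) now give

$$DB(w_n)\sim V_n(w_n),\qquad\beta(u_n)\sim V_n(u_n),\qquad\beta(h)\le CV_n(h)\max\{1,(h/w_n)^5\}. \tag{6.17}$$

They also give $DB\le(1+o(1))V_n$ uniformly on $(0,w_n]$. Thus, for each fixed $\lambda>1$ and all large $m$,

$$DB(h)\ge\lambda V_m(h)\quad\Longrightarrow\quad w_m<h. \tag{6.18}$$

Taking $h=w_n$ shows that $w_m<w_n$ for large $n$, provided $m/n$ stays above a constant greater than 1.

#### 6.7.2. Local Limits Are Powers

Define

$$y_n(z)=\frac{B(zw_n)}{V_n(w_n)},\qquad\mathcal Sy(z)=8\int_{1/2}^1y(z\sqrt\theta)\,\theta^{-2}d\theta,$$

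and let $D$ act on functions of $z$ as $z\,d/dz$. By (2.4), $\mathcal Sy_n(z)=\beta(zw_n)/V_n(w_n)$.

**Claim.** *Let $n\to\infty$ along a sequence on which $w_n/w_{2n}\le3$. Then $r=r(s)$ for a unique $s\in(0,2]$. Along that sequence, $y_n(z)\to z^{2s}/(2s)$ locally uniformly on $(0,\infty)$, together with derivatives.*

*Proof.* By (2.5) and (6.17), $y_n(z)\le C\max(z^{-1},z^4)$. By (2.2), $y_n(z)/z^4$ is the Laplace transform of a positive measure, evaluated at $z^2$. The $y_n$ are therefore analytic and locally uniformly bounded in the sector $|\arg z|<\pi/4$.

By Montel's theorem, it suffices to identify an arbitrary subsequential limit $y$. This limit is analytic and nonnegative on $(0,\infty)$. It satisfies $Dy(1)=1$ by (6.17), and $Dy\le\mathcal Sy$ by (2.5).

Fix $\lambda\in(1,2)$ and let $m=\lfloor\lambda n\rfloor$. Eventually $w_{2n}<w_m<w_n$. Along the chosen subsequence, $w_m/w_n$ therefore has a limit point $z_\lambda\in[\frac13,1]$. Applying (6.17) at sample size $m$ gives

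$$Dy(z_\lambda)=\frac1{\lambda z_\lambda},\qquad\mathcal Sy(z_\lambda/r)=\frac r{\lambda z_\lambda}.$$

The first equation shows that different values of $\lambda$ give different points $z_\lambda$. So the identity

$$r\,Dy(z)=\mathcal Sy(z/r) \tag{6.19}$$

holds at infinitely many points of $[\frac13,1]$. By analyticity it holds for all $z>0$.

The right side of (6.19) is positive, since $y$ is analytic, nonnegative and not identically zero. Hence $y$ is strictly increasing, and so is $\mathcal Sy$. Also (6.19) gives $\mathcal Sy(z/r)\le r\,\mathcal Sy(z)$, which is impossible if $r<1$. Thus $r\ge1$, and $r=r(s)$ for a unique $s\in(0,2]$.

Put $Y(\tau)=e^{-2s\tau}y(e^\tau)$. Let $\kappa$ be the image of the measure $8r^{-2s-1}\theta^{s-2}d\theta$ on $[\frac12,1]$ under the map $\theta\mapsto\log(r/\sqrt\theta)$. It has compact support in $[0,\infty)$, and by (4.2) its mass is $2s$. Equation (6.19) becomes

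$$Y'(\tau)+2sY(\tau)=\int Y(\tau-v)\,\kappa(dv),\qquad\tau\in\mathbb R. \tag{6.20}$$

Differentiation now shows that

$$Y(\tau)+\int\kappa(dv)\int_{\tau-v}^\tau Y(\tau')\,d\tau'$$

is constant. Both terms are nonnegative, so $Y$ is bounded.

Take Fourier transforms in (6.20) in the sense of tempered distributions. The transform of $Y$ is annihilated by the smooth function

$$i\zeta+2s-\int e^{-i\zeta v}\kappa(dv).$$

This function has no real zero other than $\zeta=0$, because $|i\zeta+2s|>2s$ for $\zeta\ne0$. The transform of $Y$ is thus supported at the origin, so $Y$ is a polynomial. Being bounded, it is constant. Finally, $Dy(1)=1$ gives $y(z)=z^{2s}/(2s)$. ∎

#### 6.7.3. No Scales Are Skipped

Let $q_j=w_{2^j}/w_{2^{j+1}}$, which exceeds 1 for large $j$. Since $nw_n\to\infty$, we have $q_j\le3$ for infinitely many $j$.

We show that, for all large $j$, $q_j\le3$ implies $q_{j-1}\le3$. Otherwise there is an infinite sequence of $j$ with $q_j\le3<q_{j-1}$. Apply the Claim along $n=2^j$. It gives

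$$\frac{DB(3w_n)}{V_{n/2}(3w_n)}=\frac32\,Dy_n(3)\to\frac{3^{2s+1}}2>1 .$$

By (6.18), $w_{n/2}<3w_n$ eventually. This contradicts $q_{j-1}>3$.

Downward induction from the infinitely many $j$ with $q_j\le3$ now shows that $q_j\le3$ for all large $j$. So the Claim holds along the whole sequence $n=2^j$.

Every small $h$ can be written as $zw_{2^j}$ with $z\in[\frac13,1]$, where $j\to\infty$ as $h\to0$. Therefore, for each $\lambda>0$,

$$\frac{B(\lambda h)}{B(h)}=\frac{y_{2^j}(\lambda z)}{y_{2^j}(z)}\to\lambda^{2s}.$$

This is (4.1), and Theorem 4.2 is proved. Corollary 4.2 follows because $r(s)=1$ only at $s=2$ and $r^{-1}$ is continuous. ∎

### 6.8. Proof of Theorem 4.3

Use the notation of Section 6.3 with $g=h_{MISE}$. At $\tilde h_S$, either (6.9) holds or $Q=\frac{19}{16}V$. So if $\tilde h_S<g$, (6.8) gives $ISE(\tilde h_S)\le C(m+Z)$.

If $\tilde h_S\ge g$, then $Q\le2V$ on $[g,\tilde h_S]$. By (6.6),

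$$\|\hat f_{\tilde h_S}-\hat f_g\|^2\le\frac Cn\int_{g^2}^\infty\!\!\int_{g^2}^\infty\frac{dp\,dq}{(p+q)^{5/2}}\le CV(g).$$

In both cases $ISE(\tilde h_S)\le2\,ISE(g)+C(m+Z)$. Taking expectations proves the first statement.

Now let $f$ have index $s>\frac12$. By (6.16), for large $n$, the ratio $B/V$ is increasing on $(0,\delta_n]$ and $\beta\le CB$ there. On $\Omega_n$, (6.13) gives $B(w)/V(w)\to1/(2s)$. The first bound of Lemma 4.1 then yields

$$\sup_{h\le w}\frac{BCV(h)}{V(h)}\le1+\frac1{2s}+o(1)<2 .$$

Hence $\tilde h_S=\tilde h_{BCV}$ on $\Omega_n$ for all large $n$. ∎

## 7. References

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987), *Regular Variation*, Cambridge University Press.

Bowman, A. W. (1984), "An Alternative Method of Cross-Validation for the Smoothing of Density Estimates," *Biometrika* 71, 353–360.

Choquet, G., and Deny, J. (1960), "Sur l'équation de convolution $\mu=\mu*\sigma$," *Comptes Rendus de l'Académie des Sciences* 250, 799–801.

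Drasin, D., and Shea, D. F. (1976), "Convolution Inequalities, Regular Variation and Exceptional Sets," *Journal d'Analyse Mathématique* 29, 232–293.

Goldenshluger, A., and Lepski, O. (2011), "Bandwidth Selection in Kernel Density Estimation: Oracle Inequalities and Adaptive Minimax Optimality," *Annals of Statistics* 39, 1608–1632.

Jones, M. C., Marron, J. S., and Sheather, S. J. (1996), "A Brief Survey of Bandwidth Selection for Density Estimation," *Journal of the American Statistical Association* 91, 401–407.

Kahane, J.-P. (1985), *Some Random Series of Functions*, 2nd ed., Cambridge University Press.

Lacour, C., Massart, P., and Rivoirard, V. (2017), "Estimator Selection: A New Method with Applications to Kernel Density Estimation," *Sankhya A* 79, 298–335.

Lepski, O. V. (1990), "On a Problem of Adaptive Estimation in Gaussian White Noise," *Theory of Probability and Its Applications* 35, 454–466.

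Loader, C. R. (1999), "Bandwidth Selection: Classical or Plug-In?" *Annals of Statistics* 27, 415–438.

Park, B. U., and Marron, J. S. (1990), "Comparison of Data-Driven Bandwidth Selectors," *Journal of the American Statistical Association* 85, 66–72.

Raus, T., and Hämarik, U. (2017), "Heuristic Parameter Choice in Tikhonov Method from Minimizers of the Quasi-Optimality Function," arXiv:1708.02149.

Rudemo, M. (1982), "Empirical Choice of Histograms and Kernel Density Estimators," *Scandinavian Journal of Statistics* 9, 65–78.

Salem, R., and Zygmund, A. (1954), "Some Properties of Trigonometric Series Whose Terms Have Random Signs," *Acta Mathematica* 91, 245–301.

Scott, D. W., and Terrell, G. R. (1986), "Biased and Unbiased Cross-Validation in Density Estimation," Technical Report 23, Laboratory for Computational Statistics, Stanford University. Published in *Journal of the American Statistical Association* 82 (1987), 1131–1146.

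Sheather, S. J. (2004), "Density Estimation," *Statistical Science* 19, 588–597.

Stone, C. J. (1984), "An Asymptotically Optimal Window Selection Rule for Kernel Density Estimates," *Annals of Statistics* 12, 1285–1297.

van Es, A. J. (1992), "Asymptotics for Least Squares Cross-Validation Bandwidths in Nonsmooth Cases," *Annals of Statistics* 20, 1647–1657.

van Es, A. J., and Hoogstrate, A. J. (1997), "How Much Do Plug-In Bandwidth Selectors Adapt to Non-Smoothness?" *Journal of Nonparametric Statistics* 8, 185–197.

Watson, G. S., and Leadbetter, M. R. (1963), "On the Estimation of the Probability Density, I," *Annals of Mathematical Statistics* 34, 480–491.
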